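# STABLE COLORINGS FOR PATH COMPLEX MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expressive power of message passing on path complexes is measured by the Path Weisfeiler-Lehman (PWL) test, which uses four types of neighbors. The central theorem about this test says that two types, faces and upper neighbors, are enough. Its existing proof simulates one test by another, round by round. In this work, we give a proof without simulation: two counting identities show that the two tests have the same stable colorings. The comparison with the Weisfeiler-Lehman (WL) test and the expressivity of Path Complex Message Passing (PCMP) follow in a few lines each. We also shorten the proof that path complex homology is invariant under weak isomorphism of graphs.

## 1 INTRODUCTION

Bond lengths, bond angles and dihedral angles are attached to paths with two, three and four atoms, which makes path complexes a natural domain for molecular learning. The paper *Path Complex Message Passing for Molecular Property Prediction* Anonymous (n.d.), called the PCMP paper below, builds a network on this domain and analyzes it through the PWL test.

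That analysis rests on its Theorem 3.8 (restated there as Theorem C.6), which we take as its main theorem: the test loses no power when cofaces and lower neighbors are ignored. The proof given there introduces an intermediate test and removes the two neighbor types in two separate inductions. The second induction runs one test at double speed and argues by contradiction, using an auxiliary counting coloring and a lemma on multisets.

The theorem, however, concerns only the final colorings. A refinement test always ends at the coarsest coloring that it cannot split, so it suffices to show that the two tests fail to split the same colorings. This is a statement about one fixed coloring, and it follows from a count. The contributions are:

1. A proof of the main theorem by this count (Theorem 3.6, proved in Appendix B). It uses no intermediate test, doubled rounds, nested hashes or auxiliary coloring. Its only other ingredient is a standard lemma, whose short proof is included.
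2. Proofs of Theorems 3.9 and 3.10 of the PCMP paper that need no further induction.
3. A shortened proof of its homology theorem (Theorem 3.6 there), with a necessary sign convention made explicit.

## 2 RELATED WORK

**Weisfeiler-Lehman Tests on Complexes** The sufficiency of faces and upper neighbors was proved for simplicial complexes in Bodnar et al. (2021b) and for cell complexes in Bodnar et al. (2021a). It was carried over to path complexes in Truong & Chin (2024) and to graded posets in Choi et al. (2026). The PCMP paper follows the argument of Bodnar et al. Faces and cofaces also suffice Vialle et al. (2026).

The closest short argument we know is Theorem 4.1 of Baris (2026), which compares the four-neighbor test with refinement on the rank-labeled Hasse graph. It uses one induction in each direction and decodes two nested hashes to simulate a round.

**Stable Colorings** It is classical that color refinement computes the coarsest stable coloring, or equitable partition; see Berkholz et al. (2017). Lemma B.2 is this fact. Stable colorings are used in a similar spirit in Yang (2026, Appendix D.3) to pass from a graph to its line graph.

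Both of our identities have antecedents. Reading cofaces from upper neighbors goes back to Bodnar et al. Recovering lower neighbors by deleting one copy of a cell's own color appears in Baris (2026). Our simplification is to apply these observations once, to a stable coloring, so that two runs never have to be compared. The use of injective network layers as hash functions is due to Xu et al. (2019); Morris et al. (2019).

**Path Homology** Path complexes and their homology were introduced in Grigor'yan et al. (2012), where Theorem 5.1 removes a vertex of degree one from a digraph. The key observation, that skipping the neighbor of this vertex produces a forbidden path, is theirs. Appendix A streamlines that argument and claims no new idea.

## 3 PATH COMPLEX MESSAGE PASSING

All graphs and complexes are finite. Graphs are simple and undirected.

### 3.1 Path Complex and Its Homology

**Definition 3.1 (Path complex).** An $n$-path is a sequence $v_0\cdots v_n$ of vertices. For $n\ge1$, its two *faces* are $v_1\cdots v_n$ and $v_0\cdots v_{n-1}$, and it is a *coface* of each. A path complex is a set of paths closed under taking faces, possibly with each path identified with its reverse. For a graph $G$, the complex $P_G$ consists of the sequences of distinct vertices in which consecutive vertices are adjacent, up to reversal.

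**Definition 3.2 (Weak isomorphism).** Two graphs are weakly isomorphic if one is obtained from the other by repeatedly deleting or attaching a vertex of degree one together with its edge.

**Theorem 3.3** (Theorem 3.6 of the PCMP paper)**.** *Weakly isomorphic graphs $G_1,G_2$ satisfy $\mathrm H_k(P_{G_1})\cong \mathrm H_k(P_{G_2})$ for all $k\ge0$, over any field.*

Appendix A contains the definition of $\mathrm H_k$ and the proof.

### 3.2 Path Weisfeiler-Lehman Test

Join every path of positive length to each of its two faces by a *link*. We call the direction toward the face *down*.

**Definition 3.4 (Neighbor color multisets).** For a coloring $c$ of the paths and a path $\sigma$:

1. $c_{\mathcal B}(\sigma)$ has one entry $c_\delta$ for each link from $\sigma$ down to a face $\delta$.
2. $c_{\mathcal C}(\sigma)$ has one entry $c_\rho$ for each link from $\sigma$ up to a coface $\rho$.
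3. $c_\uparrow(\sigma)$ has one entry $(c_\tau,c_\rho)$ for each route from $\sigma$ up to some $\rho$ and down a different link to some $\tau$.
4. $c_\downarrow(\sigma)$ has one entry $(c_\tau,c_\delta)$ for each route from $\sigma$ down to some $\delta$ and up a different link to some $\tau$.

These are the multisets of the PCMP paper, which writes $\rho=\sigma\cup\tau$ and $\delta=\sigma\cap\tau$. Counting by links also gives them a meaning when $\rho$ or $\delta$ is not unique, or when repeated vertices make the two faces of a path coincide.

**Definition 3.5 (PWL).** A *rule* is a set $R\subseteq\{\mathcal B,\mathcal C,\uparrow,\downarrow\}$. To compare complexes $P$ and $Q$, start from a constant coloring $c^0$ of their disjoint union and put

$$c^{t+1}_\sigma=\mathrm{HASH}\big(c^t_\sigma,\ (c^t_r(\sigma))_{r\in R}\big),$$

with HASH injective. A round can only split color classes. The *output* is the first $c^t$ that the next round does not split. The test distinguishes $P$ from $Q$ if their output color histograms differ in some dimension. The *full rule* is $\{\mathcal B,\mathcal C,\uparrow,\downarrow\}$ and the *reduced rule* is $\{\mathcal B,\uparrow\}$.

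**Theorem 3.6** (Main theorem; Theorem 3.8 of the PCMP paper)**.** *For any two path complexes, the reduced and full rules output the same partition into color classes. In particular, they distinguish the same pairs of complexes.*

**Theorem 3.7** (Theorem 3.9 of the PCMP paper)**.** *PWL, applied to the complexes $P_G$, distinguishes every pair of graphs that WL distinguishes, and a pair that WL does not.*

### 3.3 PCMP Model

The general PCMP scheme, equations (4)–(7) of the PCMP paper, updates features by

$$h^{t+1}_\sigma=U\Big(h^t_\sigma,\ \mathrm{AGG}_{\delta}\,M_{\mathcal B}(h^t_\sigma,h^t_\delta),\ \mathrm{AGG}_{(\tau,\rho)}\,M_\uparrow(h^t_\sigma,h^t_\tau,h^t_\rho)\Big).$$

Here $\delta$ and $(\tau,\rho)$ range as in items 1 and 3 of Definition 3.4, and each AGG is a function of a multiset. A readout is applied to the final feature multisets of all dimensions. As in the test, the initial features are constant.

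**Theorem 3.8** (Theorem 3.10 of the PCMP paper)**.** *With enough layers and injective message, aggregation, update and readout maps, PCMP distinguishes two path complexes exactly when PWL does.*

## 4 CONCLUSION

Cofaces and lower neighbors are redundant in PWL because, in a coloring that is stable for faces and upper neighbors, their colors are given by explicit formulas. This replaces the round-by-round simulation with one count. The same count applies to simplicial and regular cell complexes (Remark B.4).

## REFERENCES

Anonymous. Path complex message passing for molecular property prediction. Manuscript under double-blind review, n.d.

Neria Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. *arXiv:2611.34968*, 2026.

Christoph Berkholz, Paul Bonsma, and Martin Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems*, 60:581–614, 2017.

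Cristian Bodnar, Fabrizio Frasca, Nina Otter, Yu Guang Wang, Pietro Liò, Guido Montúfar, and Michael Bronstein. Weisfeiler and Lehman go cellular: CW networks. In *NeurIPS*, 2021a.

Cristian Bodnar, Fabrizio Frasca, Yu Guang Wang, Nina Otter, Guido Montúfar, Pietro Liò, and Michael Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. In *ICML*, 2021b.

Seongjin Choi, Gahee Kim, and Se-Young Yun. Weisfeiler and Lehman go categorical. *arXiv:2602.06787*, 2026.

Alexander Grigor'yan, Yong Lin, Yuri Muranov, and Shing-Tung Yau. Homologies of path complexes and digraphs. *arXiv:1207.2834*, 2012.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

Quang Truong and Peter Chin. Weisfeiler and Lehman go paths: Learning topological features via path complexes. In *AAAI*, 2024.

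Antoine Vialle, Aref Einizade, Fragkiskos D. Malliaros, and Jhony H. Giraldo. Scaling higher-order graph learning with maximal clique complexes. *arXiv:2605.31373*, 2026.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

Fan Yang. On the expressive power of implicit line-graph higher-order Weisfeiler-Leman. *arXiv:2609.16412*, 2026.

## A MATHEMATICAL ANALYSIS OF PATH COMPLEX

### A.1 Homology of Path Complex

Fix a field $\mathbb F$ and a graph $G$. Let $\Lambda_n$ be the vector space spanned by the sequences of $n+1$ distinct vertices, subject to

$$v_n\cdots v_0=\varepsilon_n\,v_0\cdots v_n,\qquad \varepsilon_n=(-1)^{n(n+1)/2}.$$

One sequence from each reversal class gives a basis. The boundary is

$$\partial(v_0\cdots v_n)=\sum_{i=0}^n(-1)^i\,v_0\cdots\widehat{v_i}\cdots v_n,$$

with $\partial=0$ on $\Lambda_0$. It respects the relation because $\partial\circ\mathrm{rev}=(-1)^n\,\mathrm{rev}\circ\partial$ and $\varepsilon_n=(-1)^n\varepsilon_{n-1}$. The PCMP paper identifies reversed paths without writing a sign. The sign is needed for $\partial$ to be well defined, as $\partial(vu)=-\partial(uv)$ shows.

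Let $\mathcal A_n(G)\subseteq\Lambda_n$ be spanned by the $n$-paths of $G$, and put

$$\Omega_n(G)=\{\omega\in\mathcal A_n(G):\partial\omega\in\mathcal A_{n-1}(G)\}.$$

Then $\mathrm H_*(P_G)$ is the homology of $(\Omega_*(G),\partial)$. The spaces $\Omega_0(G)$ and $\Omega_1(G)$ are spanned by all vertices and all edges, respectively.

### A.2 Weak Isomorphism Invariance

*Proof of Theorem 3.3.* It suffices to compare $G$ with $G'=G-x$, where $x$ has a single neighbor $y$.

Let $n\ge2$. An $n$-path containing $x$ can be written $p=xyv_2\cdots v_n$. Its boundary contains $s=xv_2\cdots v_n$ with coefficient $-1$, and $s$ is not a path of $G$. No other path has $s$ in its boundary: such a path contains $x$, so it can be written $xyw_2\cdots w_n$, and the deleted vertex must be $y$, giving $w_i=v_i$. Hence $p$ has coefficient zero in every element of $\Omega_n(G)$.

A chain avoiding $x$ has a boundary avoiding $x$, and the paths of $G$ avoiding $x$ are those of $G'$. So $\Omega_n(G)=\Omega_n(G')$ for $n\ge2$, and as chain complexes

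$$\Omega_*(G)=\Omega_*(G')\ \oplus\ \big(\mathbb F\cdot xy\xrightarrow{\ \partial\ }\mathbb F\cdot(y-x)\big).$$

The displayed arrow is an isomorphism, so the second summand has zero homology. □

## B PATH WEISFEILER-LEHMAN (PWL) TEST

### B.1 Stable Coloring

**Definition B.1.** A coloring $c$ is *stable* for a rule $R$ if, for each $r\in R$, the multiset $c_r(\sigma)$ depends only on the color $c_\sigma$. A coloring $d$ *refines* $c$ if $c=f\circ d$ for some map $f$.

**Lemma B.2.** *The output of a rule is stable for that rule, and every coloring stable for that rule refines it.*

*Proof.* The output is stable because the next round splits no class and HASH is injective. Let $d$ be stable. It refines the constant coloring $c^0$. If $c^t=f\circ d$, then each $c^t_r(\sigma)$ with $r\in R$ is obtained by applying $f$ to the colors in $d_r(\sigma)$, so it depends only on $d_\sigma$. Thus $d$ refines $c^{t+1}$. □

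### B.2 Proof of Main Results

*Proof of Theorem 3.6.* We show that the two rules have the same stable colorings. By Lemma B.2, their outputs then refine each other.

Stability for the full rule includes stability for the reduced rule. Conversely, let $c$ be stable for the reduced rule. Every coface has exactly two downward links, so each step up from $\sigma$ continues down a different link in exactly one way. Therefore

$$c_{\mathcal C}(\sigma)=\{\!\{\,k:(j,k)\in c_\uparrow(\sigma)\,\}\!\},\tag{1}$$

which depends only on $c_\sigma$.

A step down from $\sigma$ to $\delta$ continues up along any link at $\delta$ except the one just used. Therefore

$$c_\downarrow(\sigma)=\biguplus_{\delta\text{ face of }\sigma}\big(c_{\mathcal C}(\delta)-\{\!\{c_\sigma\}\!\}\big)\times\{c_\delta\},\tag{2}$$

where there is one term per link and the subtraction removes one copy. By (1), $c_{\mathcal C}(\delta)$ depends only on $c_\delta$. So the right side of (2) is determined by $c_\sigma$ and $c_{\mathcal B}(\sigma)$, and hence by $c_\sigma$ alone. Thus $c$ is stable for the full rule. □

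*Proof of Theorem 3.7.* WL is the refinement test on vertices whose only multiset lists the colors of adjacent vertices. Lemma B.2 holds for it with the same proof.

Let $c$ be the PWL output on $P_G\sqcup P_H$. For a vertex $v$, the first entries of $c_\uparrow(v)$ are the colors of its neighbors in the graph. So the restriction of $c$ to vertices is stable for WL and refines the WL output on $G\sqcup H$. Equal PWL histograms therefore give equal WL histograms.

A hexagon and a disjoint pair of triangles are both 2-regular on six vertices, so WL does not distinguish them. Only the hexagon has a 3-path, so PWL does. □

*Proof of Theorem 3.8.* By the injectivity assumptions, $h^{t+1}_\sigma$ is an injective function of $(h^t_\sigma,h^t_{\mathcal B}(\sigma),h^t_\uparrow(\sigma))$. Each layer is thus a round of the reduced rule. On $P\sqcup Q$, fewer than $|P|+|Q|$ rounds can split a class, so this many layers reach the output partition. The injective readout then separates $P$ from $Q$ exactly when their histograms differ. By Theorem 3.6, this is also the verdict of the full rule. □

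The following remarks are not needed for the proofs above.

**Remark B.3 (Number of rounds).** The original proof also shows that $2t$ reduced rounds refine $t$ full rounds. This bound is not lost, since identities (1) and (2) hold for every coloring $c$. By (1), one reduced round determines $c_{\mathcal C}$. By (2), a second determines $c_\downarrow$. Two reduced rounds therefore refine one full round, and the bound follows because a round preserves refinement between colorings.

**Remark B.4 (More than two faces).** In a simplicial or regular cell complex, a cell of positive dimension has at least two faces. In a coloring stable for the reduced rule, the number of faces is a function $b_k$ of the cell's color $k$. Each coface of $\sigma$ with color $k$ then contributes $b_k-1$ entries to $c_\uparrow(\sigma)$. Dividing the multiplicity of $k$ on the right side of (1) by $b_k-1$ is the only change needed in the proof of Theorem 3.6.
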